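\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Target Mirror Descent: Polynomial Last-Iterate Rates for Entropic and Other Singular Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Target mirror descent (TMD) is known to approach the solution set of a variational inequality, but no rate accompanies this guarantee. In this paper, we prove a polynomial last-iterate bound for the unmodified TMD dynamics on monotone Lipschitz problems. The exponent depends only on the dimension $n$. The mirror map enters only through its Lipschitz constant and the range of the dual state. We show that, on products of simplices, a Euclidean target keeps this range logarithmic in time. Thus, entropic TMD has a polynomial last-iterate rate that is uniform over problems, although optimistic multiplicative weights has no uniform rate even in $2\times2$ games. The result extends to the von Neumann entropy, to an explicit discrete-time scheme, and to geometric ensembles of any size. Finally, a lower bound shows that the best exponent valid uniformly over mirror maps is $2^{-\Theta(n)}$.
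\end{abstract}

\section{Introduction}

Monotone variational inequalities (VIs) describe convex programs, zero-sum games, and many network equilibria. Chen, Kizilkale, and Arcak \cite{CKA} introduced \emph{target mirror descent} (TMD), which solves them by steering a dual state with the help of a target point. The target can be designed independently of the mirror map. Their main result \cite[Theorem~1]{CKA} states that the trajectory asymptotically approaches the solution set.

A basic question is how fast the current state, as opposed to its time average, becomes an approximate solution. In Euclidean geometry, proximal and extragradient methods have the tight last-iterate rate $t^{-1/2}$ \cite{Golowich,Gorbunov,COZ}. For other mirror maps, rates are known for averaged or perturbed dynamics \cite{Nemirovski,Abe}, near solutions satisfying a second-order condition \cite{Azizian}, and in special classes of games \cite{Wei,Lazarsfeld}. For the entropy there is an obstruction. Optimistic multiplicative weights converges \cite{Orabona}, yet Cai et al.\ \cite{Forget} proved that no function of dimension and time tending to zero bounds its duality gap on all matrix games with entries in $[0,1]$. They trace this to a lack of \emph{forgetfulness}: the dual state accumulates large values that take long to undo.

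We show that forgetfulness, in the form of a slowly growing dual state, suffices for a polynomial rate, and that the decoupled target of TMD provides it. Our contributions are the following:
\begin{itemize}
\item We make \cite[Theorem~1]{CKA} quantitative for all monotone Lipschitz designs (Theorem~\ref{thm:main}). The exponent is the same for every mirror map, and no smoothness of the regularizer is assumed.
\item We obtain a polynomial last-iterate rate for entropic TMD (Theorem~\ref{thm:simplex}). It requires no uniqueness, interiority, or error bound, and it carries over to discrete time and to ensembles.
\item We prove that the exponent must decay exponentially with the dimension (Theorem~\ref{thm:lower}).
\end{itemize}
We assume monotonicity where \cite{CKA} assumes only variational stability. Remark~\ref{rem:mono} shows that no uniform rate holds under the weaker assumption.

Our proof draws on three known ideas: using a past iterate as the comparator in a regret bound \cite{ShamirZhang}, a volume potential in the spirit of the elliptical potential lemma \cite{APS}, and the bounded variation that comes with Fej\'er monotonicity \cite[Chapter~5]{BC}.

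Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:main} proves the rates and the lower bound, and Section~\ref{sec:ens} treats ensembles.

\medskip\noindent\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $I$ the identity, $\Pi$ the projection onto the closed convex set $\X\subseteq\R^n$, and $\mathcal N_\X$ its normal cone.

\section{Preliminaries}\label{sec:pre}

\subsection{Mirror Maps}
Let $h$ be a closed convex function with $\operatorname{int}\X\subseteq\operatorname{dom}h\subseteq\X$ whose conjugate $h^*$ is finite and differentiable on $\R^n$. We call $\nabla h^*:\R^n\to\X$ the mirror map. It is $1/\mu$-Lipschitz exactly when $h$ is $\mu$-strongly convex. Put
\[
W(p,z)=h^*(z)-\ip zp .
\]
This function is affine in $p$, and $h(p)+W(p,z)\ge0$ is the Fenchel coupling \cite{MS}. For $x=\nabla h^*(z)$ and $x'=\nabla h^*(z')$, convexity of $h^*$ gives
\begin{align}
\ip{z-z'}{x'-p}&\le W(p,z)-W(p,z')\nonumber\\
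&\le\ip{z-z'}{x-p}.\label{eq:convex}
\end{align}

\subsection{Variational Inequalities}
\begin{definition}
A map $\Phi:\X\to\R^n$ is monotone if $\ip{\Phi(x)-\Phi(y)}{x-y}\ge0$ on $\X$, and $\sigma$-strongly monotone if this quantity is at least $\sigma\|x-y\|^2$. We write $\gap(x)=\sup_{p\in\X}\ip{\Phi(x)}{x-p}$ and $\SOL(\X,\Phi)=\{x\in\X:\gap(x)=0\}$.
\end{definition}
In a zero-sum matrix game, $\gap$ is the duality gap.

\section{Last-Iterate Rates for Target Mirror Descent}\label{sec:main}

\subsection{TMD dynamics}
For $\alpha>0$ and $\beta\ge0$, the dynamics of \cite{CKA} is
\begin{equation}\label{eq:TMD}
\dot z(t)=-G(x(t)),\qquad x(t)=\nabla h^*(z(t)),
\end{equation}
where
\[
G=\alpha(S-S\circ T)+\beta\Phi,\quad T=(S+\Phi+\mathcal N_\X)^{-1}\circ S.
\]
Here $\Phi$ is a surrogate for the operator $F$ of interest, typically $\Phi=\eta F$. We assume:
\begin{itemize}
\item[{[C1]}] $S$ is $\sigma$-strongly monotone, with $\sigma>0$.
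\item[{[C2]}] $\Phi$ is monotone.
\item[{[C3]}] $S$ and $\Phi$ are $L$-Lipschitz.
\end{itemize}
Then the target map $T$ is well defined \cite{FP} and $L/\sigma$-Lipschitz. We measure progress by the residual
\[
R(x)=\|T(x)-x\|,
\]
and we set $w(x)=(\alpha T(x)+\beta x)/(\alpha+\beta)$. Let $\Y\subseteq\X$ be a compact convex set of diameter at most $D$ on which $\|\Phi\|\le B$. When $\X$ is compact, we take $\Y=\X$.

\begin{lemma}\label{lem:target}
For $x,x',p\in\X$ and $y=T(x)$,
\begin{align}
&\ip{G(x)}{x-p}\ge\alpha\sigma R(x)^2+\alpha\ip{\Phi(y)}{y-p}\nonumber\\
&\hspace{9em}+\beta\ip{\Phi(x)}{x-p},\label{eq:descent}\\
&\ip{G(x)}{x-w(x')}+\ip{G(x')}{x'-w(x)}\nonumber\\
&\hspace{7em}\ge\alpha\sigma\big(R(x)^2+R(x')^2\big).\label{eq:pair}
\end{align}
If $x,y,p\in\Y$, then, with $C_1=\alpha LD+\beta(2LD+B)$,
\begin{align}
\ip{\Phi(x)}{x-p}&\le(2LD+B)R(x),\label{eq:gap}\\
\ip{G(x)}{x-p}&\le C_1R(x).\label{eq:Gup}
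\end{align}
\end{lemma}
\begin{proof}
The definition of $T$ gives
\begin{equation}\label{eq:Tdef}
\ip{S(x)-S(y)}{y-p}\ge\ip{\Phi(y)}{y-p}.
\end{equation}
With [C1], this yields \eqref{eq:descent}. For $p=w(x')$, the last two terms of \eqref{eq:descent} form a weighted sum of $\ip{\Phi(u)}{u-u'}$ over $u\in\{y,x\}$ and $u'\in\{T(x'),x'\}$. Exchanging $x$ and $x'$ produces the terms $\ip{\Phi(u')}{u'-u}$ with the same weights, so [C2] gives \eqref{eq:pair}. Next, $\ip{\Phi(x)}{x-p}$ is the sum of $\ip{\Phi(x)-\Phi(y)}{x-p}$, $\ip{\Phi(y)}{x-y}$, and $\ip{\Phi(y)}{y-p}$. Hence [C3] and \eqref{eq:Tdef} give \eqref{eq:gap}, and \eqref{eq:Gup} follows.
\end{proof}

\subsection{Rate analysis for TMD}
Define the \emph{dual range} and the exponent
\[
Z(t)=\max_{s,u\in[0,t]}\|z(s)-z(u)\|,\qquad
\gamma=\frac{2^{-n}}{320(n+1)^2}.
\]

\begin{theorem}\label{thm:main}
Assume [C1]--[C3], let $t\ge1$, and suppose $x(s),T(x(s))\in\Y$ for $s\le t$. For every mirror map,
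\begin{equation}\label{eq:main}
\int_{t-1}^tR(x(s))^2\,ds\le C\,(1+Z(t))\,t^{-\gamma},
\end{equation}
where $C$ depends only on $\alpha,\beta,\sigma,L,D,B$. If $h$ is $\mu$-strongly convex, then, with $C'$ depending also on $\mu$,
\begin{equation}\label{eq:point}
R(x(t))\le C'(1+Z(t))^{1/3}\,t^{-\gamma/3}.
\end{equation}
\end{theorem}

We derive the theorem from a statement about affine functions. In it, time runs backward, so $s=0$ is the last iterate.

\begin{proposition}\label{prop:core}
Let $t,M\ge1$. For $s\in[0,t]$, let $\ell_s$ be an affine function on $\Y$, let $w_s\in\Y$, and let $r_s\ge0$, all piecewise continuous in $s$. Suppose that, for all $s,u\in[0,t]$ and $p\in\Y$,
\begin{align}
\ell_u(w_s)+\ell_s(w_u)&\ge r_u^2+r_s^2,\tag{A1}\\
\ell_u(w_s)&\ge-Mr_s,\tag{A2}\\
\textstyle\big|\int_u^s\ell_v(p)\,dv\big|&\le M,\tag{A3}\\
\textstyle\int_0^s\ell_v(w_s)\,dv&\le Mr_s.\tag{A4}
\end{align}
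Then $\min\{1,\int_0^1r_s^2\,ds\}\le16Mt^{-\gamma}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $x=x(t-s)$, set
\[
\ell_s(p)=\ip{G(x)}{x-p},\quad w_s=w(x),\quad r_s=\sqrt{\alpha\sigma}R(x).
\]
Then (A1) is \eqref{eq:pair}, and (A2) follows from \eqref{eq:pair} and \eqref{eq:Gup}. By \eqref{eq:TMD},
\[
\int_u^s\ell_v(p)\,dv=W(p,z(t-s))-W(p,z(t-u)).
\]
Thus \eqref{eq:convex} gives (A3), and it gives (A4) because $\|x-w(x)\|\le R(x)$. One may take
\[
M=1+DZ(t)+(C_1+Z(t))/\sqrt{\alpha\sigma}.
\]
Since $R\le D$, Proposition~\ref{prop:core} implies \eqref{eq:main}.

If $h$ is $\mu$-strongly convex, then $s\mapsto R(x(s))$ is Lipschitz with constant $\Lambda=D+(1+L/\sigma)(\alpha LD+\beta B)/\mu$. It is therefore at least $R(x(t))/2$ on the final interval of length $R(x(t))/(2\Lambda)\le1$. The integral in \eqref{eq:main} is then at least $R(x(t))^3/(8\Lambda)$, which gives \eqref{eq:point}.
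\end{proof}

We now prove Proposition~\ref{prop:core}. A volume argument will show that a large final residual forces many oscillations on every long range of earlier times. A rank argument will then show that at most $n+1$ well-separated ranges can contain so many oscillations.

Let $2\delta=\min\{1,\int_0^1r_s^2ds\}$, and assume $\delta>0$. Put $m=n+1$. Let $q=2^\nu$ be the power of two with $4M/\delta\le q<8M/\delta$, so that $q\ge8M$. Define
\[
N=q^{2m+1},\qquad\theta=\frac1{qN},\qquad K=\frac{50m^2\nu}{\theta}.
\]
From $2\le(1+\theta)^{1/\theta}\le e$, $50m^2\le8^{m+1}$, and $\nu\le q$, we get
\begin{equation}\label{eq:K}
q^{50m^2}\le(1+\theta)^K\le q^{73m^2},\qquad K\le q^{3m+4}.
\end{equation}
A \emph{stage} with origin $a\ge1$ consists of the times $s_k=a(1+\theta)^k$, $0\le k\le K$, where we require $s_K\le t$. Its \emph{cells} are $I_0=[0,a]$ and $I_k=[s_{k-1},s_k]$, with lengths $\lambda_k$. Set
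\begin{gather*}
p_k=\frac1{\lambda_k}\int_{I_k}w_s\,ds,\qquad\xi_k=\int_{I_k}\ell_s\,ds,\\
P_k=\sum_{j<k}\xi_j(p_k).
\end{gather*}
A cell with $k\ge1$ is called \emph{turning} if $P_k>\delta$.

\begin{lemma}\label{lem:volume}
Every stage has more than $N$ turning cells.
\end{lemma}
\begin{proof}
The affine functions on $\Y$ form a space of dimension at most $m$. Let $U$ be its unit ball in the supremum norm, and consider the symmetric convex bodies
\[
\Xi_k=\delta U+\sum_{j\le k}[-\xi_j,\xi_j].
\]
For $p\in\Y$, put
\[
g_k(p)=\max_{\xi\in\Xi_k}\xi(p)=\delta+\sum_{j\le k}|\xi_j(p)|.
\]
Let $\rho_k\ge0$ be least with $\xi_k\in\rho_k\Xi_{k-1}$. Then
\begin{equation}\label{eq:gauge}
|\xi_k|\le\rho_kg_{k-1},\qquad g_k\le(1+\rho_k)g_{k-1}.
\end{equation}
If $[\zeta,\zeta+c\xi_k]$ is a chord of $\Xi_{k-1}$, symmetry gives $c\xi_k/2\in\Xi_{k-1}$, so $c\rho_k\le2$. Adding $[-\xi_k,\xi_k]$ replaces $c$ by $c+2\ge(1+\rho_k)c$. By Fubini's theorem, $\vol\Xi_k\ge(1+\rho_k)\vol\Xi_{k-1}$. Moreover, $\delta U\subseteq\Xi_0$, and $\Xi_K\subseteq(K+2)MU$ by (A3). Hence
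\begin{equation}\label{eq:vol}
\prod_{k=1}^K(1+\rho_k)\le(Kq)^m.
\end{equation}

Consider the potential $V_k=\sum_{j\le k}\lambda_jg_k(p_j)$. It satisfies $V_0\le2Ma$ and $V_k\ge\delta s_k$. Fix $k\ge1$. For $j<k$, integrating (A1) over $I_j\times I_k$ gives
\[
\xi_j(p_k)\ge\int_{I_j}r_s^2\,ds-\frac{\lambda_j}{\lambda_k}|\xi_k(p_j)|.
\]
Let $\chi=\sum_{j<k}\lambda_j|\xi_k(p_j)|/\lambda_k$. Summing over $j$ shows that $P_k\ge2\delta-\chi$, and that the negative parts of the numbers $\xi_j(p_k)$ total at most $\chi$. With \eqref{eq:gauge}, we obtain
\[
g_{k-1}(p_k)\le\delta+P_k+2\chi,\qquad\lambda_k\chi\le\rho_kV_{k-1}.
\]
If the cell is not turning, then $P_k\le\delta\le\chi$, so $g_{k-1}(p_k)\le4\chi$. If it is turning, (A3) gives $g_{k-1}(p_k)\le2M+2\chi$, and
\[
2M\lambda_k=2M\theta s_{k-1}\le\frac{2M\theta}{\delta}V_{k-1}\le\frac{V_{k-1}}{2N}.
\]
Let $\iota_k$ equal $1$ for turning cells and $0$ otherwise. In both cases,
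\begin{align*}
V_k&\le(1+\rho_k)\big(V_{k-1}+\lambda_kg_{k-1}(p_k)\big)\\
&\le(1+\rho_k)^5\Big(1+\frac{\iota_k}{2N}\Big)V_{k-1}.
\end{align*}
If at most $N$ cells were turning, \eqref{eq:vol} would give
\[
(1+\theta)^K\le\frac{2M\sqrt e}{\delta}(Kq)^{5m}\le q^{1+5m(3m+5)}\le q^{41m^2}.
\]
This contradicts \eqref{eq:K}.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $b\ge1$, and consider a stage with origin $q^{2m+5}b^2$. For each turning cell there are a subinterval $J$ of that cell and a point $p\in\Y$ such that
\[
\Big|\int_J\ell_u(p)\,du\Big|\ge\frac\delta2,\qquad\int_0^b|\ell_u(p)|\,du\le3M.
\]
\end{lemma}
\begin{proof}
Integrating (A1) over $[0,t]^2$ and using (A3) gives $\int_0^tr_s^2ds\le M$. A turning cell $I_k$ has length at least $q^3b^2$. By Cauchy--Schwarz, the mean of $r_s$ on it is at most $1/(qb)$. For $s\in I_k$, (A4) gives
\[
\psi(s):=-\int_{s_{k-1}}^s\ell_u(w_s)\,du\ge\sum_{j<k}\xi_j(w_s)-Mr_s.
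\]
The mean of $\psi(s)-Mbr_s$ on $I_k$ is thus at least $P_k-2M/q>\delta/2$. Choose $s$ with $\psi(s)\ge\delta/2+Mbr_s$, and take $J=[s_{k-1},s]$ and $p=w_s$. The first claim follows. Since $\psi(s)\le M$, we also have $r_s\le1/b$. By (A2), the negative part of $\ell_u(p)$ has integral at most $M$ over $[0,b]$. Together with (A3), this gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $b_0=1$ and
\[
b_i=(1+\theta)^Kq^{2m+5}b_{i-1}^2\le q^{80m^2}b_{i-1}^2.
\]
Then $b_{m+1}\le q^{160m^22^m}=q^{1/\gamma}$. Suppose $t\ge b_{m+1}$. For $1\le i\le m+1$, let stage $i$ have origin $q^{2m+5}b_{i-1}^2$. It lies in $[0,b_i]$.

For $i=m+1,\dots,1$, in this order, we select a turning cell of stage $i$. From Lemma~\ref{lem:witness} we record its point, called $v_i$, and the function $\zeta_i=\int_J\ell_u\,du$. The points already selected satisfy
\[
\sum_{l>i}\int_0^{b_i}|\ell_u(v_l)|\,du\le3mM.
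\]
Cells have disjoint interiors, so by Lemma~\ref{lem:volume} the selection can be made with
\[
|\zeta_i(v_l)|\le3mM/N\qquad(l>i).
\]
We also have $|\zeta_i(v_i)|\ge\delta/2$ and $|\zeta_i|\le M$ on $\Y$.

The $m+1$ functions $\zeta_i$ satisfy a relation $\sum_ic_i\zeta_i=0$ with $\sum_i|c_i|=1$. Put $Q_l=3m/N+\sum_{i\ge l}|c_i|$. Evaluating the relation at $v_l$ gives $|c_l|\delta/2\le MQ_{l+1}$. Hence $Q_l\le(1+2M/\delta)Q_{l+1}\le qQ_{l+1}$, and
\[
1<Q_1\le3mq^{m+1}/N=3m/q^m<1.
\]
This contradiction shows that $t^\gamma<q<8M/\delta$, as claimed.
\end{proof}

\begin{remark}\label{rem:mono}
Condition [C2] cannot be relaxed to variational stability, or even to pseudo-monotonicity. Take $\X=[0,1]$, $h(x)=x^2/2$, $S=I$, $\alpha=1$, $\beta=0$, $z(0)=1$, and $\Phi(x)=\frac12\min\{x,1+\varepsilon-x\}$. Then $Z(t)\le1$, and the trajectory passes through $x=3/4$, where $R=1/4$. For $\varepsilon=0$ the initial point is an equilibrium, so the passage time tends to infinity as $\varepsilon\downarrow0$.
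\end{remark}

\subsection{Bounding the dual range}

\subsubsection{Interior solutions}
Here no restriction on the design is needed. In particular, this case covers every solvable unconstrained problem.

\begin{corollary}
Assume [C1]--[C3] and let $h$ be strongly convex. If some $\bar x\in\SOL(\X,\Phi)$ lies in $\operatorname{int}\X$, then $R(x(t))=O(t^{-\gamma/3})$.
\end{corollary}
\begin{proof}
By \eqref{eq:descent} and [C2], $W(\bar x,z(t))$ is nonincreasing. For small $\varepsilon>0$,
\[
W(\bar x,z)\ge\varepsilon\|z\|-\max_{\|p-\bar x\|\le\varepsilon}h(p).
\]
Thus $z$, $x$, and $T(x)$ stay bounded, and \eqref{eq:point} applies.
\end{proof}

\subsubsection{Entropic mirror maps}
The preceding constant blows up as $\bar x$ nears the boundary, which is the regime of the hard games in \cite{Forget}. A Euclidean target removes this dependence. Let $\X$ be a product of probability simplices, and consider the following condition.
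\begin{itemize}
\item[{[C4]}] There is $H\ge1$ such that $x=\nabla h^*(z)$ satisfies $x_a\le He^{(z_a-z_b)/H}$ for all $z$ and all coordinates $a,b$ of the same simplex.
\end{itemize}
The inequality is automatic when $z_a\ge z_b$. The entropy satisfies [C4] with $H=1$. More generally, suppose that moving mass $\varepsilon$ between two coordinates changes $h$ by at most $H_0\varepsilon\log(e/\varepsilon)$, as is true for every Lipschitz $h$. Since $x$ maximizes $\ip zx-h(x)$, moving all of $x_a$ to $b$ gives $(z_b-z_a)x_a\le H_0x_a\log(e/x_a)$. So [C4] holds with $H=\max\{e,H_0\}$.

\begin{theorem}\label{thm:simplex}
Let $\X$ be a product of simplices, $S=I$, $\beta=0$, and $z(0)=0$. Assume [C2]--[C4], and let $h$ be $\mu$-strongly convex. Then $Z(t)\le4nH\log(1+\alpha t)$ and
\[
\gap(x(t))\le C\,\big(\log(2+t)\big)^{1/3}\,t^{-\gamma/3}\qquad(t\ge1),
\]
where $C$ depends only on $n,\alpha,\mu,H,L,B$.
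\end{theorem}
\begin{proof}
Since $\dot z=\alpha(T(x)-x)$, the coordinates of $z$ sum to zero on each simplex. So each simplex has a coordinate $b$ with $z_b\ge0$, and [C4] gives $x_a\le He^{z_a/H}$ for every $a$. The target is feasible, so $\dot z_a\ge-\alpha x_a$. Therefore
\[
\frac{d}{dt}e^{-z_a/H}\le\alpha,\qquad z_a(t)\ge-H\log(1+\alpha t).
\]
The zero sums now give $\|z(t)\|\le2nH\log(1+\alpha t)$. Apply \eqref{eq:point} and \eqref{eq:gap}.
\end{proof}

\begin{remark}
The same rate holds on $d\times d$ density matrices with the von Neumann entropy, where $x=e^z/\tr e^z$. Indeed, $\tr z=0$ gives $\tr e^z\ge d$, so
\[
\frac d{dt}\tr e^{-z}=\alpha\tr\big(e^{-z}(x-T(x))\big)\le\frac{\alpha d}{\tr e^z}\le\alpha.
\]
Hence $Z(t)=O(\log t)$.
\end{remark}

\subsubsection{Discrete time}
Let $\X$ be compact, let $h$ be $\mu$-strongly convex, and let $\beta=0$. Starting from $x_0=\nabla h^*(z_0)$, consider
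\[
x_{k+1}=\nabla h^*(z_k-G(x_k)).
\]
We allow the lazy update $z_{k+1}=z_k-G(x_k)$. If $h$ is the restriction to $\X$ of a $C^1$ convex function, we also allow $z_{k+1}=\nabla h(x_{k+1})$, as in \cite[Eq.~(10)]{CKA}. We treat two designs:
\begin{itemize}
\item[(i)] $G$ as in \eqref{eq:TMD}, with [C1]--[C3], $\alpha<2\mu\sigma/L^2$, and $y=T(x)$.
\item[(ii)] The explicit target $x^+=\Pi(x-\Phi(y))$, where $y=\Pi(x-\Phi(x))$ and $\Phi$ is monotone and $\frac12$-Lipschitz. Here $G(x)=\alpha(x-x^+)$ and $\alpha\le\mu$.
\end{itemize}

\begin{proposition}\label{prop:disc}
In both designs,
\[
\|x_k-y_k\|^2\le C(1+Z_k)(k+1)^{-\gamma},
\]
where $Z_k=\max_{i,j\le k+1}\|z_i-z_j\|$ and $C$ depends only on $\alpha,\mu,\sigma,L,D$. For the update $z_{k+1}=\nabla h(x_{k+1})$, $Z_k$ is bounded independently of $\Phi$. For the lazy update on a product of simplices, with [C4], $z_0=0$, and $S=I$ in (i),
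\[
Z_k\le4nH\log(1+\alpha e^\alpha(k+1)).
\]
\end{proposition}
\begin{proof}
There are $c,c'>0$ such that $\|G(x)\|\le c'\|x-y\|$ and, for all $p\in\X$,
\begin{align}
&\ip{G(x)}{x-p}-\|G(x)\|^2/(2\mu)\nonumber\\
&\hspace{4em}\ge c\|x-y\|^2+\alpha\ip{\Phi(y)}{y-p}.\label{eq:step}
\end{align}
In (i), this is \eqref{eq:descent} with $c=\alpha\sigma-\alpha^2L^2/(2\mu)$ and $c'=\alpha L$. In (ii), we have $\|x^+-y\|\le\|x-y\|/2$, and the standard extragradient estimate \cite[Section~12.1]{FP} reads
\[
\|x^+-p\|^2\le\|x-p\|^2-\tfrac34\|x-y\|^2-2\ip{\Phi(y)}{y-p}.
\]
Expanding the left side gives \eqref{eq:step} with $c=3\alpha/8$, and we may take $c'=3\alpha/2$.

Let $\ell^j=W(\cdot,z_j)-W(\cdot,z_{j+1})$. For either update, $z_j-G(x_j)-z_{j+1}\in\mathcal N_\X(x_{j+1})$. So \eqref{eq:convex} gives $W(p,z_{j+1})\le W(p,z_j-G(x_j))$. Smoothness of $h^*$ and \eqref{eq:step} then yield
\[
\ell^j(p)\ge c\|x_j-y_j\|^2+\alpha\ip{\Phi(y_j)}{y_j-p}.
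\]
Apply Proposition~\ref{prop:core} with $t=k+1$, using the data $\ell^j$, $y_j$, and $\sqrt c\|x_j-y_j\|$ on the unit interval starting at $k-j$. Monotonicity gives (A1). With \eqref{eq:step} it also gives
\[
\ell^i(y_j)\ge-\alpha\ip{\Phi(y_j)}{y_j-y_i}\ge-c'D\|x_j-y_j\|,
\]
which is (A2). On the interval of step $j$, $\int_0^s\ell_v\,dv$ is a convex combination of $W(\cdot,z_i)-W(\cdot,z_{k+1})$ for $i=j,j+1$. Since $\|x_{j+1}-y_j\|\le(1+c'/\mu)\|x_j-y_j\|$, \eqref{eq:convex} gives (A3) and (A4) with $M=O(1+Z_k)$. This proves the first claim.

The second claim holds because $\nabla h$ is bounded on $\X$. For the last, the argument of Theorem~\ref{thm:simplex} and the inequality $e^u\le1+ue^u$ show that $e^{-z_a/H}$ grows by at most $\alpha e^\alpha$ per step.
\end{proof}

As in \eqref{eq:gap}, inequality \eqref{eq:step} bounds $\gap(x)$ by a multiple of $\|x-y\|$. Thus design (ii) with the entropy is an explicit multiplicative-weights method whose duality gap is $O(k^{-\gamma/2}\sqrt{\log k})$, uniformly over matrix games of a given size with entries in $[0,1]$.

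\subsubsection{Arbitrary designs on polytopes}
When $Z(t)$ grows too quickly, Theorem~\ref{thm:main} gives no explicit rate. On polytopes, convergence is nevertheless uniform. This includes Tsallis entropies, for which optimistic updates again have no uniform rate \cite{Forget}.

\begin{proposition}
Let $\X$ be a polytope, and let $h$ be continuous and strongly convex on $\X$. Fix $z(0),\alpha,\beta,\sigma,L,B$. Then $R(x(t))\to0$ uniformly over all $S,\Phi$ satisfying [C1]--[C3] and $\|\Phi\|\le B$.
\end{proposition}
\begin{proof}
Otherwise there are designs $(S_k,\Phi_k)$ and times $t_k\to\infty$ whose residuals satisfy $R_k(t_k)\ge\varepsilon>0$. By Arzel\`a--Ascoli, we may assume $\varepsilon_k=\sup\|\Phi_k-\Phi\|\to0$ for a monotone $\Phi$. Choose $\eta_k\to0$ with $\eta_k^2t_k\to\infty$ and $\varepsilon_k/\eta_k^2\to0$. Applying \eqref{eq:descent} at a solution of the $k$th problem bounds $\int_0^\infty R_k^2$ uniformly. So, for large $k$, there is a last time $s_k<t_k$ with $R_k(s_k)=\eta_k$. Let $(x_k,z_k)$ be the state at that time. Along a subsequence $x_k\to p$, and $p\in\SOL(\X,\Phi)$ by \eqref{eq:gap}.

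On $[s_k,t_k]$, \eqref{eq:descent} shows that $W(p,\cdot)$ decreases at rate at least $\alpha\sigma R_k^2-(\alpha+\beta)D\varepsilon_k\ge\alpha\sigma R_k^2/2$. The functions $R_k$ are uniformly Lipschitz and rise from $\eta_k$ to at least $\varepsilon$. Hence
\[
h(p)+W(p,z_k)=h(p)-h(x_k)+\ip{z_k}{x_k-p}
\]
is bounded below by a positive constant.

This contradicts a known property of Bregman functions on polytopes (see \cite{Pauwels}), whose proof we recall. For some $c>0$, the points $p_k=p+c(x_k-p)/\|x_k-p\|$ lie in $\X$. Optimality of $x_k$ gives
\[
\Big(\frac c{\|x_k-p\|}-1\Big)\ip{z_k}{x_k-p}\le h(p_k)-h(x_k)=O(1).
\]
So $\limsup\ip{z_k}{x_k-p}\le0$, while $h(x_k)\to h(p)$.
\end{proof}

\subsection{Dependence on the dimension}
The exponent in Theorem~\ref{thm:main} is very small. We now show that exponential decay in $n$ is unavoidable, even for linear operators and well-conditioned mirror maps. As in \cite{BP}, the geometry is obtained by interpolation. The trajectory passes its energy along a chain of increasingly fast oscillators.

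\begin{theorem}\label{thm:lower}
Let $n=2d\ge4$, $\X=\R^n$, $S=I$, $\alpha=1$, and $\beta=0$. There are $c,C>0$, depending only on $n$, with the following property. For every large $t$ there are a skew-symmetric linear $\Phi$ of norm at most $1$, a mirror map with $\nabla h^*-I$ being $\frac12$-Lipschitz, and a trajectory with $\|x\|,\|z\|\le C$ on $[0,t]$, such that
\[
R(x(t))\ge c\,t^{-(4/5)^{d-1}}.
\]
\end{theorem}

We use the $C^{1,1}$ Whitney extension theorem \cite{Glaeser}. It states that if $f:E\to\R$ and $v:E\to\R^n$ satisfy
\begin{equation}\label{eq:whitney}
\begin{aligned}
\|v(z')-v(z)\|&\le\kappa\|z'-z\|,\\
|f(z')-f(z)-\ip{v(z)}{z'-z}|&\le\kappa\|z'-z\|^2
\end{aligned}
\end{equation}
on a closed set $E\subset\R^n$, then $f$ has a $C^1$ extension to $\R^n$ whose gradient equals $v$ on $E$ and is $C_n\kappa$-Lipschitz.

\begin{proof}
Identify $\R^n$ with $\mathbb C^d$, and shift time to $[-t,0]$. Put $\omega_1=1/t$, $\omega_{j+1}=\omega_j^{4/5}$, and $\Phi(x)_j=\mathrm i\omega_jx_j$. Then $\dot z=T(x)-x$ is equivalent to
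\begin{equation}\label{eq:osc}
x_j=(\mathrm i/\omega_j-1)\dot z_j.
\end{equation}

\emph{The trajectory.} Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $g_j(s)=200^{-j}\phi(\omega_j^2s)^2$, and define $a_j\ge0$ by
\[
e^{2\omega_j^2s}a_j(s)^2=g_j(s)-\int_{-\infty}^se^{2(\omega_j^2-\omega_{j+1}^2)u}\dot g_{j+1}(u)\,du,
\]
omitting the integral for $j=d$. For large $t$, $g_j$ has finished rising before $g_{j+1}$ starts. The integral is at most $e^4200^{-j-1}<200^{-j}/2$. So $a_j$ is smooth and bounded, vanishes for $s\le-2\omega_j^{-2}$, and is at least $c$ for $s\ge-\omega_j^{-2}$. Its $i$th derivative, for $i=1,2$, is $O(\omega_j^{2i})$ until $g_{j+1}$ starts, and $O(\omega_{j+1}^{2i})$ afterward. Since $\dot g_1=0$ on $[-t,0]$, differentiating and telescoping gives
\begin{equation}\label{eq:balance}
\sum_j(a_j\dot a_j+\omega_j^2a_j^2)=0.
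\end{equation}

Set $z_j(s)=a_j(s)e^{-\mathrm i\omega_js}$, and define $x$ by \eqref{eq:osc}. Then $v=x-z$ has coordinates
\[
v_j=\big(-\dot a_j+\mathrm i(\dot a_j/\omega_j+\omega_ja_j)\big)e^{-\mathrm i\omega_js}.
\]
Let $f(s)=\int_{-t}^s\ip v{\dot z}$. By \eqref{eq:balance}, $\dot f=-\sum_j\dot a_j^2$.

\emph{The mirror map.} We verify \eqref{eq:whitney} along the curve. Fix $s<s'$, and put $\tau=s'-s$ and $\Delta=\|z(s')-z(s)\|$. Let $J$ be the largest index with $s'\ge-2\omega_J^{-2}$, and let $\Omega=\omega_J$. Note that $J\ge2$. On $[-t,s']$, the derivative bounds give
\begin{equation}\label{eq:sizes}
\begin{aligned}
\|\dot z\|&\le C\Omega,&\|v\|&\le C\Omega^{3/4},\\
\|\dot v\|&\le C\Omega^{7/4},&|f|&\le C\Omega^2.
\end{aligned}
\end{equation}
For $j<J$ with $\omega_j\tau\le1$, we have
\begin{equation}\label{eq:sep}
\Delta\ge a_j(s')\sin(\omega_j\tau)\ge c\,\omega_j\tau.
\end{equation}

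Suppose first that $\omega_{J-1}\tau\le1$. Then $\Delta\ge c\Omega^{5/4}\tau$. By \eqref{eq:sizes} and $\dot f=\ip v{\dot z}$, the left sides of \eqref{eq:whitney} are at most $C\Omega^{7/4}\tau$ and $C\Omega^{11/4}\tau^2$, for either base point. So \eqref{eq:whitney} holds with $\kappa=C\Omega^{1/4}$.

Suppose next that $\omega_{J-1}\tau>1$. If $a_{J-1}(s)=0$, then $\Delta\ge c$. Otherwise $\tau\le2\omega_{J-1}^{-2}=2\Omega^{-5/2}$. As $\omega_1\tau\le1$, there is $j<J-1$ with $\omega_j\tau\le1<\omega_{j+1}\tau$, and then
\[
\omega_j\tau=\omega_{j+1}^{5/4}\tau>\tau^{-1/4}\ge c\Omega^{5/8}.
\]
By \eqref{eq:sep}, $\Delta\ge c\Omega^{5/8}$ in either event. The left sides of \eqref{eq:whitney} are at most $C\Omega^{3/4}$ and $C(\Omega^2+\Omega^{3/4}\Delta)$. So \eqref{eq:whitney} holds with $\kappa=C\Omega^{1/8}$.

The curve is therefore injective, and $f$ and $v$, viewed as functions on it, satisfy \eqref{eq:whitney} with $\kappa=C\omega_d^{1/8}$. For large $t$, the extension of $f$ has a $\frac12$-Lipschitz gradient. Take $h^*(z)=\frac12\|z\|^2+f(z)$. Then $\nabla h^*(z(s))=x(s)$, so the curve solves \eqref{eq:TMD}. Its final residual is $\|\dot z(0)\|\ge\omega_da_d(0)\ge c\,\omega_d$.
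\end{proof}

In these examples, $Z(t)$ and all constants of Theorem~\ref{thm:main} stay bounded. Hence the best exponent in \eqref{eq:point} lies between $\gamma/3$ and $(4/5)^{\lfloor n/2\rfloor-1}$, where odd $n$ is handled by adding an idle coordinate.

\section{Geometric Ensembles}\label{sec:ens}

A geometric ensemble \cite{CKA} drives $N$ mirror maps with a common dual update, evaluated at the mean of their primal states. By \cite[Theorem~2]{CKA}, this mean follows \eqref{eq:TMD} with $z(0)=0$ and
\[
\nabla h^*(z)=\frac1N\sum_{i=1}^N\nabla(h^i)^*(z+z^i(0)).
\]
Our results apply without any knowledge of the synthesized regularizer $h$.

\begin{corollary}
Theorem~\ref{thm:main} holds for every ensemble, with the same exponent. On a product of simplices, suppose that each $h^i$ is $\mu$-strongly convex and satisfies [C4] with constant $H$, and that $\|z^i(0)\|\le\zeta$. Then Theorem~\ref{thm:simplex} holds for the ensemble with $He^{2\zeta}$ in place of $H$, independently of $N$.
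\end{corollary}
\begin{proof}
Shifting and averaging preserve the Lipschitz constant $1/\mu$. A shift multiplies the right side of [C4] by at most $e^{2\zeta}$, and averaging preserves the resulting bound. For $z_a\le z_b$, that bound only weakens when the constant in the exponent is increased to $He^{2\zeta}$.
\end{proof}

\section{Conclusions}
For monotone Lipschitz problems, we turned the asymptotic guarantee for TMD into a last-iterate bound governed by the range of the dual state. A decoupled Euclidean target keeps this range logarithmic for entropic mirror maps and their ensembles, which yields a uniform polynomial rate where optimistic multiplicative weights has none. Over all mirror maps, the optimal exponent is $2^{-\Theta(n)}$. We have not determined the base of this exponential, nor whether the entropy alone admits a better exponent. Explicit rates for designs with a rapidly growing dual state also remain open.

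\end{document}
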